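\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=black]{hyperref}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\counterwithin{table}{section}

\title{A short complexity proof of a proximal gradient method for weakly smooth
convex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity theorem of Miyazaki, Ito and Yagishita for
their parameter-free proximal gradient method on convex multiobjective problems with
H\"older continuous gradients. The original proof cuts the run into two halves and
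links them through a convergence rate for a second merit function. We replace this by
one backward induction, which shows that the level set of the current iterate recedes
from the initial point as long as the stopping test fails. The algorithm and the
assumptions are unchanged. The resulting iteration bound is never larger than the
original one, and its leading constant is halved.
\end{abstract}

\section{Introduction}\label{sec:intro}

When several objectives are minimized together, a common minimizer rarely exists.
Descent methods therefore look for a Pareto stationary point, at which no direction
decreases all objectives to first order. Their cost is measured by the number of
iterations needed to bring a computable stationarity measure below a tolerance
$\varepsilon$.

This paper concerns the problem
\begin{equation}\label{prob}
\begin{array}{ll}
\text{minimize} & F(x)=(F_1(x),\ldots,F_m(x))^\top,\qquad F_i=f_i+g_i,\\
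\text{subject to} & x\in\RR^n,
\end{array}
\end{equation}
with continuously differentiable $f_i:\RR^n\to\RR$ and proper, lower semi-continuous,
convex $g_i:\RR^n\to\RR\cup\{\infty\}$. The gradients $\nabla f_i$ are H\"older
continuous, and $\nu_{\min}$ denotes the smallest of their exponents.

\paragraph{Related works}
The proximal gradient method (PGM) for \eqref{prob} is due to Tanabe et
al.~\cite{TFY19}, who analyzed it for Lipschitz gradients in \cite{TFY23} using the
merit functions $w_\ell$ and $u_0$ of \cite{TFY24}. For H\"older gradients and
non-convex objectives, parameter-free methods were given by Pinheiro and
Grapiglia~\cite{PG25} and Amaral et al.~\cite{AAS25}.

Miyazaki, Ito and Yagishita~\cite{MIY26} introduced a PGM whose backtracking test
tolerates a small error, as in Nesterov's universal methods~\cite{Nes15}. They proved
that it reaches $\ell_kw_{\ell_k}(x^k)\le\varepsilon$, where $\ell_k$ is the accepted
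step parameter, in $O(\varepsilon^{-\frac{1+\nu_{\min}}{2\nu_{\min}}})$ iterations.
Their main result \cite[Theorem~3.2]{MIY26} lowers this to
$O(\varepsilon^{-\frac{1}{2\nu_{\min}}})$ for convex $f_i$. Its proof, the only one we
know of, has the two-phase form familiar from Nesterov~\cite{Nes12}: the first half of
the run makes $u_0$ small, and the non-convex bound is applied to the second half. For
a single objective, analyses without such a split were given by G\"uler~\cite{Gul91}
for the proximal point method and by Taylor and Bach~\cite{TB19} for gradient descent
with a Lipschitz gradient.

\paragraph{Contribution of this research}
We prove the main theorem of \cite{MIY26} by a shorter argument, without assuming any
result of that paper (see Table~\ref{table:proofs} for a comparison).
\begin{itemize}
\item While the stopping test fails, the decrease still to come in each objective is
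at least linear in the sum of the remaining step-sizes. We show by backward induction
that the squared distance to the final level set is then at least quadratic in that
sum (Lemma~\ref{Lem:dist}). The theorem is this inequality at the initial point. The
convex analysis does not split the run and makes no use of $u_0$.
\item The bound obtained (Theorem~\ref{Thm:conv}) implies that of \cite{MIY26} with its
exact constants, and is asymptotically half as large. The non-convex bound of
\cite{MIY26} is recovered on the way (Theorem~\ref{Thm:noncon}).
\end{itemize}

Section~\ref{sec:pre} fixes the notation and records the two textbook inequalities that
we use. Section~\ref{sec:method} recalls the method, gives the proofs, and compares
them with earlier ones. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

We write $[a:b]=\{a,a+1,\ldots,b\}$. The norm is Euclidean, and inequalities between
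vectors are componentwise. The convex set
$\dom F=\{x\mid F_i(x)<\infty \text{ for all } i\}$ is assumed nonempty. The level sets
$\Omega_F(\alpha)=\{x\in\RR^n\mid F(x)\le\alpha\}$, $\alpha\in\RR^m$, are closed
because each $F_i$ is lower semi-continuous.

Weak smoothness means that, for some $\nu_i\in(0,1]$ and $M_i>0$, we have
$\|\nabla f_i(x)-\nabla f_i(y)\|\le M_i\|x-y\|^{\nu_i}$ on $\dom F$. Integration along
the segment from $x$ to $y$ gives
\begin{equation}\label{eq:holder}
f_i(y)\le f_i(x)+\nabla f_i(x)^\top(y-x)+\frac{M_i}{1+\nu_i}\|y-x\|^{1+\nu_i},
\qquad x,y\in\dom F.
\end{equation}

\paragraph{Pareto optimality and merit functions}
A point $x^*\in\dom F$ is \emph{weakly Pareto optimal} if no $x$ satisfies
$F(x)<F(x^*)$. The set of these points is denoted by $X^*$. For $x\in\dom F$ and
$\ell>0$, let
\begin{align}
\psi_x(y)&:=\max_{i\in[1:m]}\left\{\nabla f_i(x)^\top(y-x)+g_i(y)-g_i(x)\right\},
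\notag\\
w_\ell(x)&:=-\min_{y\in\RR^n}\left\{\psi_x(y)+\frac{\ell}{2}\|y-x\|^2\right\},
\label{eq:sub}\\
u_0(x)&:=\sup_{y\in\RR^n}\min_{i\in[1:m]}\left(F_i(x)-F_i(y)\right).\notag
\end{align}
The merit functions $w_\ell$ and $u_0$ measure Pareto stationarity and weak Pareto
optimality, respectively \cite{TFY24}. We need $u_0$ only for the non-convex bound.

A proper, lower semi-continuous, $\ell$-strongly convex function $\phi$ has a unique
minimizer $p$, and $\phi(z)\ge\phi(p)+\frac{\ell}{2}\|z-p\|^2$ for all $z$
\cite[Theorem~5.25]{Beck17}. Hence the subproblem in \eqref{eq:sub} has a unique
solution $p_\ell(x)\in\dom F$, and
\begin{equation}\label{eq:growth}
\frac{\ell}{2}\left(\|x-z\|^2-\|p_\ell(x)-z\|^2\right)\ge-w_\ell(x)-\psi_x(z),
\qquad z\in\dom F.
\end{equation}
In the notation of \cite{MIY26}, $p_\ell(x)=x+d_\ell(x)$.

\section{The parameter-free proximal gradient method}\label{sec:method}

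Algorithm~\ref{alg} is the method of \cite{MIY26}. Our task is to bound the number of
iterations until the stopping test $\ell_kw_{\ell_k}(x^k)\le\varepsilon$ is first met.

\begin{algorithm}[H]
\caption{PGM with backtracking \cite[Algorithm~1]{MIY26}}\label{alg}
\textbf{Input:} $x^0\in\dom F$, $\varepsilon>0$, $\ell_{-1}\ge2$.
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\ldots$}
\STATE Starting from $\ell=\max\{1,\ell_{k-1}/2\}$, double $\ell$ as long as it violates
\begin{equation}\label{eq:P}\tag{P}
F_i(p_\ell(x^k))-F_i(x^k)\le-w_\ell(x^k)+\frac{\varepsilon}{2\ell},
\qquad\forall i\in[1:m].
\end{equation}
\STATE Set $\ell_k\leftarrow\ell$ and $x^{k+1}\leftarrow p_\ell(x^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With the convention $0^0=1$, put
\begin{equation}\label{eq:NL}
N:=\max_{i\in[1:m]}
\left(\frac{1-\nu_i}{1+\nu_i}\cdot\frac1\varepsilon\right)^{\frac{1-\nu_i}{2\nu_i}}
M_i^{\frac1{\nu_i}},
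\qquad
L:=\max\{\ell_{-1},2N\}
=O\left(\varepsilon^{-\frac{1-\nu_{\min}}{2\nu_{\min}}}\right).
\end{equation}
Here and below, $O(\cdot)$ refers to $\varepsilon\downarrow0$ with the other data
fixed. Weak smoothness enters only through the following bound from
\cite[Lemma~3.1]{MIY26}, which we derive directly from \eqref{eq:holder}.

\begin{lemma}\label{Lem:step}
Every backtracking loop of Algorithm~\ref{alg} ends, and $1\le\ell_k\le L$ for all $k$.
\end{lemma}
\begin{proof}
Let $\ell\ge N$ and $r=\|p_\ell(x^k)-x^k\|$. By \eqref{eq:holder} and \eqref{eq:sub},
\[
F_i(p_\ell(x^k))-F_i(x^k)\le-w_\ell(x^k)
+\left[\frac{M_i}{1+\nu_i}r^{1+\nu_i}-\frac{\ell}{2}r^2\right].
\]
If $\nu_i=1$, then $\ell\ge M_i$ and the bracket is nonpositive. If $\nu_i<1$, its
maximum over $r\ge0$ is attained at $r^{1-\nu_i}=M_i/\ell$ and equals
\[
\frac1{2\ell}\cdot\frac{1-\nu_i}{1+\nu_i}
\left(\frac{M_i}{\ell^{\nu_i}}\right)^{\frac2{1-\nu_i}},
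\]
which is at most $\varepsilon/(2\ell)$ because $\ell\ge N$. So every $\ell\ge N$
satisfies \eqref{eq:P}, and the loop ends. The accepted value $\ell_k\ge 1$ is either
$\max\{1,\ell_{k-1}/2\}$ or twice a rejected value, in which case it is below $2N$.
Thus $\ell_k\le L$ by induction.
\end{proof}

Both complexity bounds are proved by contraposition. Fix an integer $K\ge1$ and suppose
that the first $K$ tests fail:
\begin{equation}\label{eq:fail}
\ell_kw_{\ell_k}(x^k)>\varepsilon,\qquad\forall k\in[0:K-1].
\end{equation}
Denote the step-sizes and their tail sums by
\[
t_k:=1/\ell_k,\qquad\tau_k:=t_k+t_{k+1}+\cdots+t_{K-1}.
\]
Lemma~\ref{Lem:step} gives $0<t_k\le1$ and $\tau_0\ge K/L$. By \eqref{eq:P} and
\eqref{eq:fail}, iteration $k\in[0:K-1]$ decreases every $F_i$ by more than
$\varepsilon t_k/2$. Therefore
\begin{equation}\label{eq:gap}
F_i(x^k)-F_i(x^K)>\frac{\varepsilon}{2}\tau_k,
\qquad\forall i\in[1:m],\ k\in[0:K-1].
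\end{equation}
The case $k=0$ already yields the non-convex bound \cite[Theorem~3.1]{MIY26}. We record
it here, although it is not used later.

\begin{theorem}\label{Thm:noncon}
If a positive integer $K$ satisfies $K\ge2Lu_0(x^0)/\varepsilon$, then
Algorithm~\ref{alg} achieves
$\min_{k\in[0:K-1]}\ell_kw_{\ell_k}(x^k)\le\varepsilon$.
\end{theorem}
\begin{proof}
Under \eqref{eq:fail}, inequality \eqref{eq:gap} gives
$u_0(x^0)\ge\min_i(F_i(x^0)-F_i(x^K))>\varepsilon\tau_0/2\ge\varepsilon K/(2L)$.
\end{proof}

\subsection{Complexity analysis in convex case}\label{sec:convex}

Convexity turns the linear bound \eqref{eq:gap} on function values into a quadratic
bound on squared distances.

\begin{lemma}\label{Lem:dist}
Let each $f_i$ be convex and suppose that \eqref{eq:fail} holds. Then every
$z\in\Omega_F(F(x^K))$ satisfies
\begin{equation}\label{eq:dist}
\|x^k-z\|^2>\frac{\varepsilon}{2}\,\tau_k(\tau_k-3),\qquad\forall k\in[0:K-1].
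\end{equation}
\end{lemma}
\begin{proof}
We use backward induction on $k$. For $k=K-1$ the right-hand side is negative, since
$\tau_{K-1}=t_{K-1}\in(0,1]$. Let $k\le K-2$ and assume \eqref{eq:dist} for $k+1$. The
convexity of the $f_i$ and $F(z)\le F(x^K)$ give the first inequality in
\[
\psi_{x^k}(z)
\le\max_{i\in[1:m]}\left\{\left[F_i(x^K)-F_i(x^{k+1})\right]
+\left[F_i(x^{k+1})-F_i(x^k)\right]\right\}
\le-\frac{\varepsilon}{2}\tau_{k+1}-w_{\ell_k}(x^k)+\frac{\varepsilon}{2}t_k,
\]
and the second follows from \eqref{eq:gap} and \eqref{eq:P}. Insert this into
\eqref{eq:growth} with $x=x^k$ and $\ell=\ell_k$. The term $w_{\ell_k}(x^k)$ cancels.
Using the induction hypothesis and $\tau_k=\tau_{k+1}+t_k$, we get
\begin{align*}
\|x^k-z\|^2
&\ge\|x^{k+1}-z\|^2+\varepsilon t_k(\tau_{k+1}-t_k)\\
&>\frac{\varepsilon}{2}\left[\tau_{k+1}(\tau_{k+1}-3)+2t_k(\tau_{k+1}-t_k)\right]
=\frac{\varepsilon}{2}\left[\tau_k(\tau_k-3)+3t_k(1-t_k)\right].
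\end{align*}
Since $0<t_k\le1$, this proves \eqref{eq:dist} for $k$.
\end{proof}

The hypothesis of the main theorem is the following one, taken from \cite{TFY23} and
\cite[Assumption~3.1]{MIY26}.

\begin{assumption}\label{Asm}
\leavevmode
\begin{enumerate}[(i)]
\item Each $x\in\Omega_F(F(x^0))$ admits a point $x^*\in X^*$ with $F(x^*)\le F(x)$.
\item The constant
$\displaystyle R:=\sup_{F^*\in F(X^*\cap\Omega_F(F(x^0)))}\
\inf_{x\in F^{-1}(\{F^*\})}\|x-x^0\|^2$ is finite.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{Thm:conv}
Let each $f_i$ be convex, let Assumption~\ref{Asm} hold, and let $N$ and $L$ be given by
\eqref{eq:NL}. Then Algorithm~\ref{alg} achieves
\[
\min_{k\in[0:K-1]}\ell_kw_{\ell_k}(x^k)\le\varepsilon
\]
for every integer
\begin{equation}\label{eq:new}
K\ge L\left(\frac32+\sqrt{\frac94+\frac{2R}{\varepsilon}}\,\right)
=O\left(\varepsilon^{-\frac1{2\nu_{\min}}}\right).
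\end{equation}
In particular, it does so for every integer
\begin{equation}\label{eq:old}
K\ge\max\{\ell_{-1},2N\}\max\left\{4,\frac{2\sqrt{2R}}{\sqrt\varepsilon}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:fail} holds. By \eqref{eq:gap} and Assumption~\ref{Asm}(i),
there is $x^*\in X^*$ with $F(x^*)\le F(x^K)\le F(x^0)$. The closed set
$\Omega_F(F(x^K))$ contains $F^{-1}(\{F(x^*)\})$, so a point $z$ of it nearest to $x^0$
satisfies $\|x^0-z\|^2\le R$. Lemma~\ref{Lem:dist} with $k=0$ now gives
\[
\tau_0(\tau_0-3)<\frac{2R}{\varepsilon},
\qquad\text{hence}\qquad
\frac KL\le\tau_0<\frac32+\sqrt{\frac94+\frac{2R}{\varepsilon}}.
\]
Thus \eqref{eq:new} fails, which proves the first assertion. Finally,
$s:=\max\{4,2\sqrt{2R/\varepsilon}\}$ satisfies
$s(s-3)\ge s^2/4\ge2R/\varepsilon$. Hence
$s\ge\frac32+\sqrt{\frac94+\frac{2R}{\varepsilon}}$, and \eqref{eq:old} implies
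\eqref{eq:new}.
\end{proof}

The main theorem of \cite{MIY26} is the second assertion for even $K$.

\subsection{Comparison with related analyses}\label{sec:comparison}

Table~\ref{table:proofs} lists the steps of the two proofs for the convex case.

\begin{table}[htbp]
\centering
\caption{Steps in the proofs of the convex complexity bound.}\label{table:proofs}
\smallskip
\begin{tabular}{|l||c|c|}\hline
Step & Miyazaki et al.~\cite{MIY26} & This paper\\ \hline\hline
Upper bound on $\ell_k$ & used & used\\
Descent while the test fails & used & used\\
Convexity of $f_i$ combined with \eqref{eq:growth} & used & used\\ \hline
Splitting the run and restarting the non-convex bound & used & --\\
Rate at the midpoint by weighted averaging & used & --\\
Identifying $u_0$ with a sup--inf--min over Pareto values & used & --\\
Merging the estimates of the two halves & used & --\\ \hline
Backward induction, applied at one nearest point & -- & used\\ \hline
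\end{tabular}
\end{table}

\begin{itemize}
\item The first three steps are not new. The scalar maximization in
Lemma~\ref{Lem:step} is a form of \cite[Lemma~2]{Nes15}, and the descent estimate
appears in the proof of \cite[Theorem~3.1]{MIY26}. Combining convexity with
\eqref{eq:growth} is the usual three-point argument for PGMs, used in
\cite[Lemma~3.2]{MIY26}.

\item The saving comes from what is inserted into the three-point inequality. In
\cite{MIY26} it is only the monotonicity of $F_i(x^k)$. That yields a rate for function
values, which must be identified with a rate for $u_0$ and then converted into
stationarity by a second phase. We insert the quantitative descent \eqref{eq:gap}
instead. All function values then drop out, and a recursion for distances remains.

\item The closest arguments for $m=1$ are those of G\"uler~\cite{Gul91}, where the
squared sum of the step-sizes also appears, and of Taylor and Bach~\cite{TB19}, whose
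potential weights the squared gradient norm quadratically in $k$. The idea of keeping
the descent term in the distance estimate is present in both. They bound the last
iterate, using monotonicity of the residual and cocoercivity of the gradient,
respectively. Lemma~\ref{Lem:dist} needs neither property, because \eqref{eq:fail}
supplies the same lower bound at every iteration.

\item The threshold \eqref{eq:new} is at most $L(3+\sqrt{2R/\varepsilon})$, and its
ratio to the threshold \eqref{eq:old} tends to $1/2$ as $R/\varepsilon\to\infty$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

While the stopping test of Algorithm~\ref{alg} fails, the decrease of the objectives is
at least linear in the accumulated step-size. For convex objectives, the squared
distance from $x^0$ to the current level set is at least quadratic in it. These two
facts give the two complexity theorems of \cite{MIY26}, the second with a smaller
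leading constant. Apart from Lemma~\ref{Lem:step}, the proofs do not refer to the
backtracking rule, so they apply to any choice of $\ell_k\in[1,L]$ that satisfies
\eqref{eq:P}.

\subsection*{Data availability}
This work uses no data.

\end{document}
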